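# A Short Convergence Proof for Distributed Asynchronous Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the main theorem of Behrendt, Longmire, Bell, and Hale, which bounds the error of agents that track a time-varying minimizer while computing, sensing, and communicating asynchronously. We first show that one window of asynchronous updates does as well as one synchronous projected gradient step, up to a small multiple of the motion in the preceding window. We then derive the time-invariant and time-varying theorems from this one inequality, with their original constants and for every stepsize they allow. The same inequality also gives a tracking bound that vanishes with the drift of the objective.

## I. Introduction

Feedback optimization steers a physical system by feeding its measured outputs to an optimization algorithm [2]. When the algorithm is spread over a network, each agent acts on outdated inputs and outdated measurements. Behrendt, Longmire, Bell, and Hale [1] analyzed this setting in the partially asynchronous model of [3], where all delays are bounded by an integer $B$. Their main result [1, Theorem 2] states that, between changes of the objective, the optimality gap, the input increments, and the measurement increments all decay geometrically.

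The proof in [1] follows Tseng [4]. It combines a descent estimate with a separate estimate of the remaining cost, and then solves a coupled recursion for two sequences. This takes thirteen lemmas and a nested induction.

Our goal is to replace that argument with one inequality. We compare every gradient used during $B$ consecutive ticks with the true gradient at the first of them. The projection inequalities of all the updates can then be added directly, and smoothness is used to pass to the objective only once per window.

The contributions are the following:

- We prove this window inequality (Lemma 1) and deduce that one potential contracts in every window (Lemma 2).
- We recover all three bounds of [1, Theorems 1 and 2] with the same constants (Theorems 1 and 2). No result of [1] is used.
- We obtain a tracking bound with an explicit stepsize condition and no auxiliary constants (Theorem 3).

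Shorter versions of Tseng's argument are known for problems without output feedback. Zhou et al. [5] treat proximal updates, and Yazdani and Hale [6] treat unconstrained Polyak–Łojasiewicz problems. Both retain a coupled recursion. The sequence lemmas of [9] cover the present block model when the update map is a block-maximum-norm contraction, which is not assumed here.

The closest work in technique is that of Cheung and Cole [7] on asynchronous coordinate descent. They measure progress against a proximal model, charge staleness through squared gradient errors, and add recent squared steps to the objective to form a potential. A similar potential appears in [8]. We use all three ideas. Their analysis bounds the change in the objective update by update and amortizes the errors, and fixing one gradient for the whole window makes that amortization unnecessary. Comparing a sweep with the gradient at its start is familiar from cyclic block descent without delays [10]. We also borrow the choice of test points on the segment to the minimizer [11] and the passage from an error bound to a Polyak–Łojasiewicz-type inequality [12].

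Section II states the problem and Section III describes the algorithm. Section IV gives the convergence results, Section V concludes, and the Appendix contains the main proofs. Numbered items of [1] refer to its arXiv version.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The projection $\Pi_Z$ onto a closed convex set $Z$ satisfies [3]
$$\langle \Pi_Z[\xi]-\xi,\ \Pi_Z[\xi]-z\rangle\le 0\qquad\text{for all }\xi\text{ and all }z\in Z. \tag{1}$$

## II. Problem Formulation

This section and the next recall the setting of [1].

### A. Problem Statement

Inputs $x\in\mathbb R^n$ produce outputs $y=Cx\in\mathbb R^m$. Agent $i\in[N]$ controls the block $x_i$ and measures the block $y_i=C_{i*}x$. Here $C_{i*}$ is the $i$th block of rows of $C$, and $C_i$ is its $i$th block of columns.

**Problem 1.** For $t_\ell\in\mathcal T=\{t_0,\dots,t_T\}$, track the solution of
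$$\underset{x\in\mathcal X}{\text{minimize}}\ \ J(x,y;t_\ell):=f(x;t_\ell)+g(y;t_\ell)\quad\text{subject to }y=Cx.$$

We write $h_\ell(x)=J(x,Cx;t_\ell)$ and denote its minimizer over $\mathcal X$ by $x^*(t_\ell)$.

### B. Assumptions on Problem 1

**Assumption 1.** Each $f(\cdot;t_\ell)$ and $g(\cdot;t_\ell)$ is of class $C^2$ and $p$-strongly convex.

**Assumption 2.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, with each $\mathcal X_i$ non-empty, compact, and convex.

In [1] the sets $\mathcal X_i$ are also polyhedral, which we do not need. Put $R=\operatorname{diam}(\mathcal X)$. We take $R>0$, since otherwise all errors are zero.

**Assumption 3.** For all $\ell\ge1$ and $x\in\mathcal X$, we have $|h_\ell(x)-h_{\ell-1}(x)|\le L_t|t_\ell-t_{\ell-1}|$, $|t_\ell-t_{\ell-1}|\le\Delta$, and $\|x^*(t_\ell)-x^*(t_{\ell-1})\|\le\sigma_\ell$.

## III. Asynchronous Update Law

### A. Timescale Separation

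Agents' operations are indexed by ticks $k=0,1,2,\dots$.

**Assumption 4.** Objective $\ell$ is in force for $r_\ell B$ ticks, where $r_\ell\ge1$ is an integer and $B$ is the delay bound in Assumption 5.

Set $\eta_{-1}=0$ and $\eta_\ell=\eta_{\ell-1}+r_\ell B$. As in the analysis of [1], objective $\ell$ governs the ticks $\eta_{\ell-1}\le k<\eta_\ell$.

### B. Formal Algorithm Statement

Let $x(k)$ collect the agents' own current blocks, with $x(0)\in\mathcal X$, and let $y(k)=Cx(k)$. Agent $i$ holds local copies $x^i(k)$ and $y^i(k)$ with blocks
$$x^i_j(k)=x_j\big(\tau^i_j(k)\big),\qquad y^i_j(k)=C_{j*}\,x\big(\mu^i_j(k)\big). \tag{2}$$
Here $\tau^i_i(k)=k$. The time stamp $\mu^i_i(k)$ is nondecreasing in $k$, because an agent replaces its own reading only by a newer one.

At the ticks in a set $\mathcal K^i$, agent $i$ computes
$$x_i(k+1)=\Pi_{\mathcal X_i}\Big[x_i(k)-\gamma_\ell\Big(\nabla_{x_i}f(x^i(k);t_\ell)+C_i^T\nabla_y g(y^i(k);t_\ell)\Big)\Big]. \tag{3}$$
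At all other ticks $x_i(k+1)=x_i(k)$.

**Assumption 5 (Partial Asynchrony).** In any $B$ consecutive ticks, every agent computes at least once and measures at least once. All time stamps $\tau^i_j(k)$ and $\mu^i_j(k)$ lie between $\max\{0,k-B+1\}$ and $k$.

This describes [1, Algorithm 1]. There a reading is stored one tick after it is taken, which forces $B\ge2$. The description (2) also permits instantaneous readings, so we treat $B=1$ as well.

## IV. Convergence of the Asynchronous Algorithm

We first fix the constants. Let $L_{J,0}$ be a Lipschitz constant of $J(\cdot,\cdot;t_0)$ on $\mathcal X\times C\mathcal X$. Let $L_{x,\ell}$ and $L_{y,\ell}$ be Lipschitz constants of $\nabla_x f(\cdot;t_\ell)$ on $\mathcal X$ and of $\nabla_y g(\cdot;t_\ell)$ on $\prod_jC_{j*}\mathcal X$. Then $\nabla h_\ell$ is Lipschitz on $\mathcal X$ with constant $K_\ell=L_{x,\ell}+\|C\|^2L_{y,\ell}$, and the descent lemma [3] gives
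$$h_\ell(z)\le h_\ell(x)+\langle\nabla h_\ell(x),z-x\rangle+\tfrac{K_\ell}{2}\|z-x\|^2\qquad(x,z\in\mathcal X). \tag{4}$$
Let $\lambda_\ell>0$ be any constant for which the error bound
$$\|x-x^*(t_\ell)\|\le\lambda_\ell\,\big\|\Pi_{\mathcal X}[x-\nabla h_\ell(x)]-x\big\| \tag{5}$$
holds at the iterates $x=x(k)$ with $\eta_{\ell-1}\le k\le\eta_\ell-B$.

**Remark 1.** These definitions spell out two conventions of [1]. That paper introduces $L_{y,\ell}$ on $C\mathcal X$, but its Lemma 6 applies it at the copies $y^i(k)$, which need only lie in $\prod_jC_{j*}\mathcal X$. It also states (5) locally, but its Lemma 10 applies it at every iterate.

A valid $\lambda_\ell$ always exists, by an argument of Pang [13]. Drop the index $\ell$ and put $u=\Pi_{\mathcal X}[x-\nabla h(x)]-x$. Then (1) and the optimality of $x^*$ give $\langle u+\nabla h(x)-\nabla h(x^*),\,x+u-x^*\rangle\le0$. Hence $p\|x-x^*\|^2\le(1+K)\|u\|\,\|x-x^*\|$, and $\lambda=(1+K)/p$ works on all of $\mathcal X$. ◆

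Put $s(k)=x(k+1)-x(k)$, with $s(k)=0$ for $k<0$, and let $q(k)$ have blocks $q_i(k)=y^i_i(k+1)-y^i_i(k)$. The quantities to be bounded are
$$\alpha(k;t_\ell)=h_\ell(x(k))-h_\ell(x^*(t_\ell)),\quad \beta(k)=\sum_{\nu=k-B}^{k-1}\|s(\nu)\|^2,\quad \delta(k)=\sum_{\nu=k-B}^{k-1}\|q(\nu)\|^2. \tag{6}$$
Note that $\beta(0)=0$ and that $\beta(k)\le BR^2$ for all $k$.

The bounds in [1] involve two long polynomials $F_\ell$ and $G_\ell$ [1, (12)–(13)]. All their terms are nonnegative, and $F_\ell$ contains $\frac12(15N\lambda_\ell^2+24N+2)$. We therefore cover them by allowing *any* numbers with
$$F_\ell\ge13+7\lambda_\ell^2,\qquad G_\ell\ge0. \tag{7}$$
The other constants are those of [1], with $H_\ell$ as an abbreviation:
$$\begin{gathered}
D_\ell=1-\tfrac{\gamma_\ell}{2}\big((1+B)L_{x,\ell}+(1+BN)\|C\|^2L_{y,\ell}\big),\qquad E_\ell=\tfrac{NB}{2}\big(L_{x,\ell}+N\|C\|^2L_{y,\ell}\big),\\
H_\ell=\frac{8E_\ell F_\ell}{D_\ell}\Big(\frac{G_\ell}{F_\ell}+\frac{E_\ell}{D_\ell}\Big),\qquad c_\ell=\frac{D_\ell}{2F_\ell+2D_\ell},\qquad\rho_\ell=1-\gamma_\ell c_\ell,\\
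b_\ell=BR^2,\qquad d_\ell=B^2m\|C\|^2b_\ell,\qquad a_0=\max\big\{L_{J,0}(1+\|C\|)R,\ H_0BR^2\big\},
\end{gathered}$$
and, for $\ell\ge1$,
$$a_\ell=a_{\ell-1}\rho_{\ell-1}^{\,r_{\ell-1}-1}+2\Delta L_t+W_\ell+\tfrac12BK_\ell H_\ell b_\ell. \tag{8}$$
In [1, (14)], $W_\ell$ is a nonnegative expression in $\sigma_\ell$ and bounds on the gradients. We allow any $W_\ell\ge0$.

The threshold $\gamma_{\max,\ell}$ in [1, (15)] is a minimum of eight terms. With $A_\ell=a_\ell/b_\ell+2E_\ell+D_\ell c_\ell$, its second, seventh, and eighth terms impose
$$D_\ell>0,\qquad\gamma_\ell<\frac{A_\ell-\sqrt{A_\ell^2-4D_\ell E_\ell c_\ell}}{2E_\ell c_\ell},\qquad0<\gamma_\ell<\frac12. \tag{9}$$
Thus every $\gamma_\ell\in(0,\gamma_{\max,\ell})$ satisfies (9), and we assume nothing else about the stepsize.

The first theorem concerns a single objective.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1, 2, and 5 hold, keep the objective fixed at $t_0$, and let $\gamma_0$ satisfy (9). Then for every integer $r_0\ge1$,*
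$$\alpha(r_0B;t_0)\le a_0\rho_0^{r_0-1},\qquad\beta(r_0B)\le b_0\rho_0^{r_0-1},\qquad\delta(r_0B)\le d_0\rho_0^{r_0-1}.$$
*This holds for both values of $b_0$ given in [1], namely $BR^2$ and $a_0/H_0$.*

*Proof:* See Appendix B. ∎

The main theorem lets the objective change.

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1–5 hold. For each $t_\ell\in\mathcal T$, suppose that $BK_\ell\ge2$ and that $\gamma_\ell$ satisfies (9). Then for each $t_\ell\in\mathcal T$, at time $\eta_\ell=\eta_{\ell-1}+r_\ell B$,*
$$\alpha(\eta_\ell;t_\ell)\le a_\ell\rho_\ell^{r_\ell-1},\qquad\beta(\eta_\ell)\le b_\ell\rho_\ell^{r_\ell-1},\qquad\delta(\eta_\ell)\le d_\ell\rho_\ell^{r_\ell-1}.$$

*Proof:* See Appendix C. ∎

Both proofs use the potential
$$\Phi(k;t_\ell)=\alpha(k;t_\ell)+\frac{\beta(k)}{3\gamma_\ell}. \tag{10}$$
When the constants of [1] need not be matched, this potential gives a simpler statement.

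**Theorem 3.** *Let Assumptions 1–5 hold. Suppose that $r_\ell\ge r\ge1$ and $0<\gamma_\ell=\gamma\le1/(4\sqrt N BK_\ell)$ for all $\ell$, and put $\theta=(1-\gamma p)^r$. Then*
$$\alpha(\eta_\ell;t_\ell)\le\theta^{\ell+1}\alpha(0;t_0)+2\Delta L_t\,\frac{\theta}{1-\theta}.$$

*Proof:* Since $\gamma p\le\gamma K_\ell\le\frac14$, we may take $v=\gamma p\,(x^*(t_\ell)-x(k))$ in Lemma 1 of the Appendix. Strong convexity gives
$$\langle\nabla h_\ell(x(k)),v\rangle+\frac{\|v\|^2}{2\gamma}\le-\gamma p\,\alpha(k;t_\ell).$$
The last term in Lemma 1 is at most $\beta(k)/(32\gamma)$, so $\Phi(k+B;t_\ell)\le(1-\gamma p)\Phi(k;t_\ell)$. A change of objective moves the current value and the minimum value by at most $\Delta L_t$ each, so it raises $\Phi$ by at most $2\Delta L_t$. Summing the geometric series from $\Phi(0;t_0)=\alpha(0;t_0)$ gives the claim. ∎

**Remark 2.** The limiting error in Theorem 3 tends to zero with the drift $\Delta L_t$, and $r=1$ is allowed. The asymptotic bound in [1, Theorem 3] requires $r_\ell\ge2$ and stays positive when there is no drift. ◆

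## V. Conclusion

We proved the convergence theorems of [1] from one inequality that compares a window of asynchronous updates with an arbitrary feasible step. Stale inputs and stale measurements enter it through the same estimate, so output feedback adds very little to the proof.

## Appendix

### A. Technical Lemmas

In this subsection $\ell$ is fixed and omitted from the notation. Put $\epsilon=\gamma\sqrt N BK$.

**Lemma 1 (Window Inequality).** *Let $\epsilon\le\frac14$ and $\eta_{\ell-1}\le k\le\eta_\ell-B$, and put $w=\nabla h(x(k))$. For every $v$ with $x(k)+v\in\mathcal X$,*
$$\Phi(k+B)\le\alpha(k)+\langle w,v\rangle+\frac{\|v\|^2}{2\gamma}+\frac{\epsilon^2}{2\gamma}\beta(k).$$

*Proof:* Let $S=\beta(k)+\beta(k+B)$. Consider an update by agent $i$ at a tick $k'\in\{k,\dots,k+B-1\}$. All its time stamps are within $B$ of $k$, so (2) and the Cauchy–Schwarz inequality give
$$\|x^i_j(k')-x_j(k)\|^2\le B\sum_{\nu=k-B}^{k+B-1}\|s_j(\nu)\|^2,\qquad\|y^i_j(k')-y_j(k)\|^2\le B\sum_{\nu=k-B}^{k+B-1}\|C_{j*}s(\nu)\|^2.$$
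Summing over $j$ gives $\|x^i(k')-x(k)\|^2\le BS$ and $\|y^i(k')-y(k)\|^2\le\|C\|^2BS$. Since $\|C_i\|\le\|C\|$, the gradient used in (3) equals $w_i+e$ with $\|e\|^2\le K^2BS$.

Write $s_i=s_i(k')$. For any $z$ with $x_i(k')+z\in\mathcal X_i$, inequality (1) reads
$$\langle s_i+\gamma w_i+\gamma e,\ s_i-z\rangle\le0. \tag{11}$$
Expanding the squares shows that
$$-2\langle s_i+\gamma e,\,s_i-z\rangle=\|z\|^2-\|s_i\|^2+\gamma^2\|e\|^2-\|s_i-z+\gamma e\|^2.$$
Therefore
$$2\gamma\langle w_i,s_i-z\rangle\le\|z\|^2-\|s_i\|^2+\gamma^2K^2BS. \tag{12}$$

Every agent updates at least once in the window. At its first update $x_i(k')=x_i(k)$, so we may take $z=v_i$. At its later updates we take $z=0$. There are at most $NB$ updates in all, and adding (12) over them gives
$$2\gamma\big\langle w,\ x(k+B)-x(k)-v\big\rangle\le\|v\|^2-\beta(k+B)+\epsilon^2S.$$
Now apply (4) to $x(k)$ and $x(k+B)$. Using $\|x(k+B)-x(k)\|^2\le B\beta(k+B)$ and $\gamma KB\le\epsilon$, we obtain
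$$\alpha(k+B)+\frac{1-\epsilon-\epsilon^2}{2\gamma}\beta(k+B)\le\alpha(k)+\langle w,v\rangle+\frac{\|v\|^2}{2\gamma}+\frac{\epsilon^2}{2\gamma}\beta(k).$$
Finally, $1-\epsilon-\epsilon^2\ge\frac{11}{16}>\frac23$. ∎

**Lemma 2 (Contraction).** *Under the hypotheses of Lemma 1, if $\gamma\le1$, then*
$$\Phi(k+B)\le\Big(1-\frac{\gamma}{2(1+\lambda)}\Big)\Phi(k).$$

*Proof:* Put $x=x(k)$, $u=\Pi_{\mathcal X}[x-w]-x$, and $P=-\langle w,u\rangle$. By (1), $\langle u+w,\,x+u-z\rangle\le0$ for all $z\in\mathcal X$. The choice $z=x$ gives $\|u\|^2\le P$. Convexity, the choice $z=x^*$, and (5) give
$$\alpha(k)\le\langle w,x-x^*\rangle\le P+\|u\|\,\|x-x^*\|\le(1+\lambda)P.$$
The step $v=\gamma u$ is feasible because $\gamma\le1$, and Lemma 1 yields
$$\Phi(k+B)\le\alpha(k)-\frac{\gamma P}{2}+\frac{\beta(k)}{32\gamma}\le\Big(1-\frac{\gamma}{2(1+\lambda)}\Big)\alpha(k)+\frac12\cdot\frac{\beta(k)}{3\gamma}.$$
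The factor in parentheses is at least $\frac12$, which completes the proof. ∎

**Lemma 3 (Measurements).** *For $k\ge B$, we have $\delta(k)\le B\|C\|^2\sum_{\nu=k-2B+1}^{k-1}\|s(\nu)\|^2$.*

*Proof:* By (2), $q_i(k')$ is the sum of $C_{i*}s(\nu)$ over $\mu^i_i(k')\le\nu<\mu^i_i(k'+1)$. By Assumption 5 this range has at most $B$ elements. For $k'=k-B,\dots,k-1$, the ranges are disjoint and lie in $\{k-2B+1,\dots,k-1\}$. Apply the Cauchy–Schwarz inequality to each $q_i(k')$, and sum over $k'$ and $i$. ∎

This bound involves two windows, whereas [1, Lemma 9] uses one. The earlier window is needed because a new reading can report motion that took place there.

It remains to match the constants of [1].

**Lemma 4 (One Objective).** *Suppose that (9) holds and that $BR^2\le b\le a/H$. Put $k_r=\eta_{\ell-1}+rB$. Then for $1\le r\le r_\ell$,*
$$\alpha(k_r)\le\big(\alpha(k_0)+H\beta(k_0)\big)\rho^{r-1},\qquad\beta(k_r)\le b\rho^{r-1},\qquad\delta(k_r)\le d\rho^{r-1}.$$

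*Proof:* Since $0<D\le1$, (7) gives $H\ge8E^2F\ge104E^2$. Rationalizing the numerator in (9) gives
$$\gamma<\frac{2D}{A}\le\frac{2b}{a}\le\frac2H\le\frac1{52E^2}.$$
As $\sqrt NBK\le2E$ and $\gamma<\frac12$, it follows that
$$\epsilon^2\le4\gamma^2E^2\le\frac{\gamma}{13}<\frac1{16},\qquad\frac{\epsilon^2}{2\gamma}\le2\gamma E^2\le H.$$
By (7) we also have $c\le\frac1{2F}\le\min\big\{\frac1{26},\frac1{2(1+\lambda)}\big\}$. Hence $\rho\ge\frac{51}{52}$, and Lemma 2 gives
$$\Phi(k_r)\le\rho^{r-1}\Phi(k_1). \tag{13}$$

We now bound $\Phi(k_1)$ in two ways. Lemma 1 with $v=0$ gives $\Phi(k_1)\le\alpha(k_0)+H\beta(k_0)$. Together with (13), this proves the bound on $\alpha$.

Next take $v=x^*-x(k_0)$. Convexity gives $\alpha(k_0)+\langle w,v\rangle\le0$, while $\|v\|^2\le R^2\le b/B$ and $\beta(k_0)\le b$. So Lemma 1 and (13) give
$$\gamma\Phi(k_r)\le\frac12\Big(\frac1B+\frac1{16}\Big)b\rho^{r-1}. \tag{14}$$

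If $B\ge2$, then (14) yields $\beta(k_r)\le3\gamma\Phi(k_r)\le\frac{27}{32}b\rho^{r-1}\le b\rho^r$. The bound $\beta(k_r)\le b\rho^r$ also holds for $r=0$. Lemma 3 then gives
$$\delta(k_r)\le B\|C\|^2\big(\beta(k_r)+\beta(k_{r-1})\big)\le2B\|C\|^2b\rho^{r-1}\le d\rho^{r-1}.$$

If $B=1$, then Lemma 3 reads $\delta(k)\le\|C\|^2\beta(k)$, so it suffices to bound $\beta$. For $r=1$ we have $\beta(k_1)\le BR^2\le b$. For $r\ge2$, note that no information is stale, so $e=0$ in (11). Taking $z=0$ there and summing over the agents gives $\gamma\langle w,s(k)\rangle\le-\|s(k)\|^2$. With (4) and $\gamma K\le\frac14$, this implies $0\le\alpha(k+1)\le\alpha(k)-\frac7{8\gamma}\beta(k+1)$. By (14),
$$\beta(k_r)\le\tfrac87\gamma\,\alpha(k_{r-1})\le\tfrac{17}{28}\,b\rho^{r-2}\le b\rho^{r-1}.\qquad∎$$

### B. Proof of Theorem 1

Both choices of $b_0$ satisfy $BR^2\le b_0\le a_0/H_0$, so Lemma 4 applies with $k_0=0$. The three bounds follow because $\beta(0)=0$ and $\alpha(0;t_0)\le L_{J,0}(1+\|C\|)R\le a_0$. ∎

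### C. Proof of Theorem 2

We use induction on $\ell$. Theorem 1 is the case $\ell=0$.

Let $\ell\ge1$. Since $BK_\ell\ge2$, the last term of (8) is at least $H_\ell b_\ell$. Thus $b_\ell\le a_\ell/H_\ell$, and Lemma 4 gives the bounds on $\beta$ and $\delta$.

By Assumption 3, $h_\ell$ and $h_{\ell-1}$ differ by at most $\Delta L_t$ on $\mathcal X$, and hence so do their minimum values. The induction hypothesis then gives
$$\alpha(\eta_{\ell-1};t_\ell)+H_\ell\beta(\eta_{\ell-1})\le a_{\ell-1}\rho_{\ell-1}^{\,r_{\ell-1}-1}+2\Delta L_t+H_\ell b_\ell\le a_\ell.$$
The first bound of Lemma 4 now yields $\alpha(\eta_\ell;t_\ell)\le a_\ell\rho_\ell^{r_\ell-1}$. ∎
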